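\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\bc}{\mathbf c}
\newcommand{\bX}{\mathbf X}
\newcommand{\mX}{\mathsf X}
\newcommand{\be}{\boldsymbol\varepsilon}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tail-Tracking Quadrangle and the Price of Convexity\\
under Log-Concave Noise}
\author{Claude}
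\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The best attainable accuracy in linear regression with $n$ observations and
$d$ regressors depends strongly on the noise law. It is of order $\sqrt{d/n}$
for Gaussian noise and $d/n$ for uniform noise. We ask how close to this
accuracy one can come by minimizing a single convex error of the residuals,
fixed before the data are seen. Over all log-concave noise laws, and for
Gaussian regressors, the smallest possible loss factor is
\[
\exp\Big\{\Theta\big(\sqrt{\log\log(n/d)}\big)\Big\}.
\]
It is therefore unbounded, but smaller than every power of $\log(n/d)$.

The upper bound is attained by the error of a new coherent risk quadrangle,
the \emph{tail-tracking quadrangle}. Its regression is one linear program, and
the guarantee extends to all designs with a small-ball property. The lower
bound covers every finite law-invariant subregular error. If polynomial tails
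of index $\xi\le1/4$ are allowed, the logarithm of the optimal factor is of
order $\sqrt{\log\log(n/d)}+\xi\log\log(n/d)$, uniformly in $\xi$. Within this
scale of noise classes, log-concavity is exactly the point at which powers of
the logarithm disappear.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
When the noise is independent of the regressors, many errors identify the same
slopes, and the choice among them is a matter of accuracy and computation.
\citet{MU} propose the superexpectation error as a tuning-free replacement for
ordinary least squares (OLS) that is minimized by linear programming (LP).
They represent it as a maximum of rescaled and shifted quantile errors
\citep[Proposition~3.5]{MU}. As a result, their regression selects its own
confidence level from the data while remaining one convex program. This
suggests the following question.
\begin{center}
\emph{How well can one convex error tune itself to an unknown noise law?}
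\end{center}
Much is at stake even for log-concave noise. With $N=n/d$, an oracle that
knows the noise law estimates the slopes with an error of order
\begin{itemize}
\item $N^{-1/2}$ for Gaussian, logistic or Laplace noise;
\item $(N\log N)^{-1/2}$ for triangular noise;
\item $N^{-2/3}$ for semicircular noise;
\item $N^{-1}$ for uniform or exponential noise
\end{itemize}
(see Theorem~\ref{th:oracle}). OLS has an error of order $N^{-1/2}$ in all
four cases.

\paragraph{Risk Quadrangles and Adaptive Estimation.}
The risk quadrangle framework \citep{RU13,GMRU} allows regression with any
convex error, including errors that are not expected losses. Three lines of
earlier work bear on the question.
\begin{enumerate}
\item Rank regression \citep{Jaeckel} and composite quantile regression
\citep{ZY} minimize a fixed mixture of conditional value-at-risk (CVaR)
deviations. Law-invariant coherent risks are suprema of CVaR mixtures
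\citep{Kusuoka}, so they form a much larger class.
\item For a fixed regular noise law, asymptotic efficiency is possible without
knowing the law \citep{Stone,Bickel}. \citet{FKXS} estimate the best convex
loss from pilot residuals and then minimize it.
\item \citet{KXZ} reach rates faster than $n^{-1/2}$ by selecting an $L^p$
loss from the data. For symmetric log-concave location families, \citet{CV}
attain the oracle rate up to logarithms, and \citet{WG} attain it up to
constants with multiscale summaries of order statistics. \citet{CS} study
algorithms for adaptive linear regression.
\end{enumerate}
The adaptive procedures above use pilot estimates, tests or data-driven
selection. To our knowledge, it was not known what a single convex error can
achieve over the log-concave class.

\paragraph{Contributions.}
Let $\cF_0$ be the class of log-concave densities. For $0<\xi\le1/4$, let
$\cF_\xi$ be the larger class of densities $f$ for which $f^{-\xi/(1+\xi)}$ is
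convex. It contains Student's law with $1/\xi$ degrees of freedom. The
\emph{price} $\Pi_\xi(\cE)$ of an error $\cE$ is the largest ratio, over
$f\in\cF_\xi$, of its estimation error to that of the oracle
(Definition~\ref{def:price}). Put $T=\log\log N$. For Gaussian regressors, all
$d$, all $\xi\in[0,1/4]$ and all large $N$, we prove
\begin{equation}\label{eq:main}
\exp\big\{c(\sqrt T+\xi T)\big\}\ \le\ \inf_{\cE}\Pi_\xi(\cE)\ \le\
\exp\big\{26\sqrt T+2\xi T\big\},
\end{equation}
where $c>0$ is an absolute constant. The individual results are as follows.
\begin{enumerate}
\item \emph{One LP with a sublogarithmic price.} We construct a regular,
coherent quadrangle whose statistic is the mean
(Proposition~\ref{prop:quad}). Its deviation is a maximum of CVaR mixtures,
and the active mixture follows the tails of the noise
(Proposition~\ref{prop:track}). This gives the upper bound in
\eqref{eq:main}, without symmetry of the noise or Gaussianity of the design
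(Theorem~\ref{th:upper}).
\item \emph{A matching lower bound.} No finite law-invariant subregular error
does better, apart from the constant in the exponent
(Theorem~\ref{th:lower}). The error need not be smooth or homogeneous, and it
may depend on $n$, $d$ and $\xi$.
\item \emph{Log-concavity as a threshold.} By \eqref{eq:main}, the optimal
price is $(\log N)^{o(1)}$ at $\xi=0$ and $(\log N)^{\Theta(\xi)}$ for every
fixed $\xi>0$. The transition occurs at $\xi\asymp T^{-1/2}$.
\item \emph{The maximum is needed.} Already for $d=1$ and log-concave noise,
every fixed CVaR mixture pays at least $c\sqrt{\log n}$. The superexpectation
error pays a power of $N$ (Proposition~\ref{prop:cases}).
\end{enumerate}
Both bounds treat a convex function as a menu from which an agent chooses.
This viewpoint comes from revealed preference and mechanism design
\citep{Afriat,Rochet}. In the upper bound, the noise law chooses among CVaR
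mixtures. In the lower bound, the error chooses among noise laws.

\paragraph{Outline.}
Section~\ref{sec:back} fixes the setting and computes the oracle accuracy.
Section~\ref{sec:quad} constructs the quadrangle. Section~\ref{sec:reg} proves
\eqref{eq:main}. Section~\ref{sec:cases} examines two standard families of
errors, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Mathematical Background}\label{sec:back}
This section defines the price and proves an accuracy bound for maxima of CVaR
mixtures. It then identifies the oracle benchmark.

\subsection{Errors, Noise Laws, and the Price}
We observe $n$ independent copies $(\mathbf x_j,y_j)$ of $(\bX,Y)$, where
\[
Y=c_0^*+\ip{\bc^*}{\bX}+\varepsilon ,
\]
and $\varepsilon$ has density $f$ and is independent of $\bX\in\R^d$. We
normalize $\bX$ to have mean zero and identity covariance. We assume that, for
some $\kappa\in(0,1]$ and an independent copy $\bX'$,
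\begin{equation}\label{eq:sb}
\Pp\big(|\ip{\bX-\bX'}{v}|\ge\kappa\big)\ge\kappa
\qquad\text{for all unit vectors }v .
\end{equation}
Gaussian designs satisfy \eqref{eq:sb} with an absolute $\kappa$. Write $\mX$
for the $n\times d$ design matrix, $\be\in\R^n$ for the noise vector and
$|\cdot|$ for the Euclidean norm. Positive constants $c,C$, and the threshold
implicit in ``$N$ large'', depend only on $\kappa$. Every $o(\cdot)$ term
refers to $N\to\infty$ and is uniform in the other parameters.

A vector $z\in\R^n$ is identified with a random variable on $n$ equally likely
points. Its quantile function is denoted by $q_z$.

\begin{Def}[Admissible error]
An error $\cE:\R^n\to[0,\infty)$ is \emph{admissible} if it is convex,
invariant under permutations, and subregular. The last condition means that
$\cE(0)=0$ and that each $z\ne0$ has a positive multiple with positive error.
Its deviation is $\cD(z)=\min_{a\in\R}\cE(z-a)$.
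\end{Def}
The zero set of an admissible error is closed, convex and contains no ray.
Hence it is bounded and the error is coercive. The slopes fitted by $\cE$ are
the minimizers of $\bc\mapsto\cD(\be-\mX(\bc-\bc^*))$.

\begin{Def}[Noise classes]
Let $f$ be positive and continuous on an open interval and zero elsewhere. Let
$q$ be its quantile function and $J=f\circ q$. For $\xi\in[0,1/4]$ and
$p=1+\xi$, we write $f\in\cF_\xi$ if $J^{1/p}$ is concave on $(0,1)$.
\end{Def}
Since $J'=(f'/f)\circ q$, this agrees with the description in the
introduction. These are the classes of \citet{Borell}, and they increase with
$\xi$.

Put $J_-(u)=J(u)$, $J_+(u)=J(1-u)$ and $\rho_\pm(u)=u/J_\pm(u)$. Concavity
makes $J_\pm(u)/u^p$ nonincreasing and $J_\pm(u)/(1-u)^p$ nondecreasing.
Dropping the sign, we obtain for $0<w\le u\le1/2$
\begin{equation}\label{eq:shape}
\frac{w}{3u}\rho(u)\le\rho(w)\le\Big(\frac uw\Big)^{\xi}\rho(u),\qquad
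\inf_{[u/2,\,3u/2]}J\ge\frac{J(u)}3,\qquad
|J'(u)|\le\frac{pJ(u)}u .
\end{equation}
The first inequality says that $J(w)\le3J(u)$.

\begin{Def}[Price]\label{def:price}
Let $\rad(\cE,f)$ be the infimum of all $r$ such that, with probability at
least $0.9$, every slope vector fitted by $\cE$ is within $r$ of $\bc^*$. Let
$\rad^*(f)$ be the infimum of all $r$ for which some estimator $\hat\bc$,
allowed to depend on $f$ and on the design law, satisfies
$\Pp(|\hat\bc-\bc^*|\le r)\ge0.9$ for all $(c_0^*,\bc^*)$. The \emph{price} of
$\cE$ is
\[
\Pi_\xi(\cE)=\sup_{f\in\cF_\xi}\frac{\rad(\cE,f)}{\rad^*(f)} .
\]
\end{Def}

\subsection{Mixed CVaR Regression and the Oracle Radius}
We use the standard formulas \citep{RU02,RU13}
\begin{equation}\label{eq:cvar}
\begin{split}
\cvar_{1-u}(Z)&=\int_0^1q_Z(1-uv)\,dv
=\min_a\Big\{a+\frac1u\E(Z-a)_+\Big\}\\
&=\max\Big\{\frac1u\E[\chi Z]:\ 0\le\chi\le1,\ \E\chi=u\Big\}.
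\end{split}
\end{equation}
Given $\lambda\ge2$ and an integer $L$, set, for $0\le k\le L$,
\[
u_k=\tfrac12\lambda^{-k},\qquad D_k(Z)=\cvar_{1-u_k}(Z)-\E Z .
\]
An index $i=(k,\pm)$ specifies a level and a tail. Write $u_i=u_k$,
$J_i=J_\pm(u_k)$, $D_i(Z)=D_k(\pm Z)$ and
\[
b_i=J_i/\sqrt{u_i}.
\]
Up to a factor of two, $b_i^2$ is the reciprocal asymptotic variance of the
corresponding sample quantile. Finally, define
\[
I_N(f)=\int_{1/N}^{1-1/N}\frac{J(u)^2}{\min(u,1-u)^2}\,du,\qquad
r_N(f)=\big(NI_N(f)\big)^{-1/2}.
\]
Suppose that $Nu_L\ge\lambda$. Applying $J(w)\le3J(u_k)$ on $[u_{k+1},u_k]$,
and on $[1/N,u_L]$ for $k=L$, gives $I_N\le9Nu_L|b|^2$. Equivalently,
\begin{equation}\label{eq:grid}
\sqrt{u_L}/|b|\le3Nu_L\,r_N(f).
\end{equation}

The next result shows that only the mixture active at the true residual
matters. Its proof uses the small-ball method \citep{Mendelson}.

\begin{Prop}[Accuracy of a Maximum of Mixtures]\label{prop:acc}
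Let $f\in\cF_\xi$, and let $\cD=\max_w\sum_iw_iD_i$, where $w$ ranges over
finitely many nonnegative vectors. Let $\bar a\ge0$ be a deterministic unit
vector and $\Lambda\ge1$. Suppose that, with probability at least $0.99$, some
maximizer $w$ at $\be$ satisfies
\begin{equation}\label{eq:active}
\gamma\bar a_i\le w_i/\sqrt{u_i}\le\Lambda\gamma\bar a_i
\quad\text{for all $i$ and some }\gamma=\gamma(\be)>0 .
\end{equation}
There is a constant $C_1\ge2$, depending only on $\kappa$, with the following
property. If
\begin{equation}\label{eq:angle}
\sqrt{Nu_L}\;\ip{\bar a}{b}/|b|\ge C_1\Lambda,
\end{equation}
then, with probability at least $0.95$, all fitted slopes are within
$r=\sqrt{u_L}/|b|$ of $\bc^*$.
\end{Prop}
\begin{proof}
Choose $w$ and $\gamma$ as functions of $\be$, so that they are independent of
$\mX$. The entries of $\be$ are almost surely distinct, so $D_i$ has a
gradient $g_i$ at $\be$. With $g=\sum_iw_ig_i$,
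\begin{equation}\label{eq:split}
\cD(\be-\mX h)-\cD(\be)\ge-\ip{g}{\mX h}+\sum_iw_iR_i(h),
\end{equation}
where $R_i(h)=D_i(\be-\mX h)-D_i(\be)+\ip{g_i}{\mX h}\ge0$.

\emph{The linear term.} For levels $k\le l$ in the same tail,
\eqref{eq:cvar} gives $\ip{g_k}{g_l}\le1/(nu_k)$. Since
$\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, condition \eqref{eq:active} yields
$|g|^2\le12\gamma^2\Lambda^2/n$. Also
$\E[\,|\mX^\top g|^2\mid\be\,]=d|g|^2$. Thus, outside a further event of
probability $0.01$,
\begin{equation}\label{eq:lin}
|\mX^\top g|\le35\gamma\Lambda/\sqrt N .
\end{equation}

\emph{One remainder.} Consider an upper-tail index $i$; the lower tail is
symmetric. Put $\ell_i=\lfloor\kappa nJ_ir/24\rfloor$. Since $J_ir\le u_i$, we
have $\ell_i\le nu_i/24$. Suppose that $\ell_i\ge C_2d$, where $C_2$ is a
large constant. Rank the noise values in decreasing order and put
$\nu=\lfloor nu_i\rfloor$. Pair the ranks $\nu-\ell_i+1,\dots,\nu$ with the
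ranks $\nu+2,\dots,\nu+\ell_i+1$. Call $i$ \emph{good} if
\begin{itemize}
\item[(a)] every pair $(j,j')$ satisfies
$\varepsilon_j-\varepsilon_{j'}\le\kappa r/2$;
\item[(b)] for each unit $v$, at least $\kappa\ell_i/4$ pairs satisfy
$\ip{\mathbf x_j-\mathbf x_{j'}}{v}\ge\kappa$.
\end{itemize}
Write $\varepsilon_j=q(1-U_j)$ with $U_j$ uniform. By Chebyshev's inequality,
with probability at least $1-C/\ell_i$ the relevant order statistics of the
$U_j$ lie in $[u_i/2,3u_i/2]$ and span at most $4\ell_i/n$. By
\eqref{eq:shape}, the corresponding noise values then span at most
$12\ell_i/(nJ_i)\le\kappa r/2$, which is (a).

Given $\be$, the differences $\mathbf x_j-\mathbf x_{j'}$ are independent and
symmetric. Each half-space in (b) therefore has probability at least
$\kappa/2$. The Vapnik--Chervonenkis inequality bounds the expected uniform
deviation of empirical half-space frequencies by $C\sqrt{d/\ell_i}$. So $i$ is
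good with probability at least $0.99$ when $C_2$ is large.

Let $i$ be good and $h=rv$. In the last formula of \eqref{eq:cvar}, start from
the $\chi$ that is optimal at $\be$, and exchange its values on the pairs in
(b). Each exchange gains at least $\kappa r/(2nu_i)$. Hence
$R_i(h)\ge\kappa^2\ell_ir/(8nu_i)$ for all $|h|=r$.

\emph{Summation.} Give the indices with $\ell_i\ge C_2d$ the deterministic
masses $\bar a_i\ell_i/\sqrt{u_i}$. By Markov's inequality, the good indices
carry at least half of the total mass with probability at least $0.98$. In
that case, for all $|h|=r$,
\[
\sum_iw_iR_i(h)\ge\frac{\gamma\kappa^2r}{16n}\sum_i\frac{\bar a_i}{\sqrt{u_i}}
\Big(\frac{\kappa nJ_ir}{24}-C_2d-1\Big)
\ge\gamma r\Big(c\,r\ip{\bar a}{b}-\frac{C}{N\sqrt{u_L}}\Big).
\]
By \eqref{eq:angle}, $r\ip{\bar a}{b}\ge C_1\Lambda/\sqrt N$ and $Nu_L\ge1$.
In view of \eqref{eq:lin}, the right side of \eqref{eq:split} is positive on
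the sphere $|h|=r$ once $C_1$ is large. Convexity places all minimizers inside
this sphere.
\end{proof}

\begin{Th}[Oracle Radius]\label{th:oracle}
For $N$ large and every $f\in\cF_{1/4}$,
\[
c\,r_N(f)\le\rad^*(f)\le C\,r_N(f).
\]
\end{Th}
\begin{proof}
\underline{\emph{Upper bound.}} Take $\lambda=2$ and choose $L$ with
$C_1^2\le Nu_L<2C_1^2$. Apply Proposition~\ref{prop:acc} to the single mixture
$w_i=J_i$, with $\bar a=b/|b|$ and $\Lambda=1$. Then use \eqref{eq:grid}.

\underline{\emph{Lower bound.}} Write $I=I_N(f)$ and $M=9\sqrt{NI}$.
Integration over $[u,3u/2]$ and \eqref{eq:shape} give $J_\pm(u)^2\le41uI$ for
$1/N\le u\le1/2$. Consequently $|f'/f|\le M$ on the interval
$K=[q(1/N),q(1-1/N)]$.

Let $f_1$ equal $f$ on $K$ and continue exponentially, with decay rate $M$,
outside $K$. Let $f_0=f\mathbf 1_{K^c}$. By unimodality and \eqref{eq:shape},
the total variation of $f_0$ is at most $C\sqrt{I/N}$. Define
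\[
\mu(dx)=Mf_0(x)\,dx+|df_0|(dx),\qquad f_2(x)=\int e^{1-M|x-x'|}\,\mu(dx').
\]
Then $f_0(x)\le\mu([x,x+1/M])\le f_2(x)$ almost everywhere, and
$\int f_2\le C/N$. Thus $\tilde f=f_1+f_2$ dominates $f$, its logarithm is
$M$-Lipschitz, and
\[
\int\tilde f\le1+\frac CN,\qquad
\int\frac{\tilde f'^2}{\tilde f}\le\int\frac{f_1'^2}{f_1}+\int\frac{f_2'^2}{f_2}
\le p^2I+\frac{CM^2}N\le CI .
\]
By Cauchy--Schwarz,
$\int(\tilde f(\cdot-h)-\tilde f)^2/\tilde f\le Ch^2e^{M|h|}I$. Let $\bar f$
be the normalization of $\tilde f$. Jensen's inequality gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(f(\cdot-h)\,\|\,\bar f\big)
\le\log\int\frac{\tilde f(\cdot-h)^2}{\bar f}\le\frac CN+Ch^2e^{M|h|}I .
\end{equation}

Take $c_0^*=0$ and let the coordinates of $\bc^*$ be independent
$\mathcal N(0,M^{-2}/d)$ variables. For a standard normal $G$ independent of
$\varepsilon$, let $\iota(v)$ be the mutual information between $G$ and
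$\sqrt vG+\varepsilon$. It equals the entropy of $\sqrt vG+\varepsilon$ minus
that of $\varepsilon$, and so is concave in $v$ \citep{Costa}. By
\eqref{eq:kl}, $\iota(M^{-2})\le C/N$. The information about $\bc^*$ in the
sample is therefore at most
\[
n\,\E\,\iota\big(M^{-2}|\bX|^2/d\big)\le n\,\iota(M^{-2})\le Cd .
\]
Every ball of radius $a/M$ has prior mass at most $(a\sqrt e)^d$. If an
estimator attains this radius with probability $0.9$, Fano's inequality gives
$0.9\,d\log\frac1{a\sqrt e}\le Cd+\log2$. Hence $a\ge c$.
\end{proof}

\section{Tail-Tracking Quadrangle}\label{sec:quad}
This section constructs a deviation whose active mixture is close to the
oracle mixture $w_k=u_k/\rho(u_k)$.

The obstacle is a sign. The spacing between consecutive CVaRs measures
$\rho(u_k)$, so the oracle gives a spacing \emph{less} weight as it grows. A
convex function can only give it more weight. We resolve this with a delay of
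one level. A large spacing doubles its own weight and reduces the weights of
all later spacings. The later terms are too small to change the present
choice, although they can dominate the statistical accuracy.

Let $N$ be large, recall that $T=\log\log N$, and set
\begin{equation}\label{eq:par}
\lambda=e^{\sqrt T},\qquad\theta=1-2\xi-\frac6{\sqrt T}\in(0,1),\qquad
L=\max\big\{k:\ Nu_k\ge e^{2\xi T}\lambda^{24}\big\}.
\end{equation}
For a path $\omega=(\omega_0,\dots,\omega_{L-1})\in\{0,1\}^L$, define
thresholds $\tau_k$ and multipliers $m_k$ by
\[
\tau_0=1,\qquad
\tau_{k+1}=\begin{cases}\lambda^{\xi}\tau_k,&\omega_k=1,\\
\lambda^{-1}\tau_k,&\omega_k=0,\end{cases}\qquad
m_k=\lambda^{-k/2}\Big(\frac{\lambda^{-k/2}}{\tau_k}\Big)^{\theta}.
\]
With the spacings $\Delta_k=D_{k+1}-D_k\ge0$, let
\begin{equation}\label{eq:M}
\cM(Z)=4D_0(Z)+\max_{\omega}\sum_{k=0}^{L-1}m_k
\Big[\Delta_k(Z)+\omega_k\big(\Delta_k(Z)-\tau_kD_0(Z)\big)\Big].
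\end{equation}
The resulting quadrangle is shown in Diagram~1. It depends only on $N$ and
$\xi$.
\[
\begin{array}{l}
\mathcal S^\star(Z)=\E Z=\text{mean}\\[2pt]
\mathcal R^\star(Z)=\cD^\star(Z)+\E Z=\text{tail-tracking risk}\\[2pt]
\cD^\star(Z)=\frac{u_L}{16}\big(\cM(Z)+\cM(-Z)\big)
 =\text{tail-tracking deviation}\\[2pt]
\mathcal V^\star(Z)=\cE^\star(Z)+\E Z=\text{tail-tracking regret}\\[2pt]
\cE^\star(Z)=\cD^\star(Z)+\frac12|\E Z|=\text{tail-tracking error}
\end{array}
\]
\centerline{\bf Diagram 1: Tail-Tracking Quadrangle}
\medskip

\begin{Prop}[Regularity, Coherence, and LP Formulation]\label{prop:quad}
Diagram~1 defines a regular, law-invariant, coherent quadrangle on
$\mathcal L^1$. Its sample regression problem is an LP with $O(nL)$ variables
and constraints.
\end{Prop}
\begin{proof}
The ratio $m_{k+1}/m_k$ equals $e^{-3}\lambda^{-\xi}$ when $\omega_k=0$. It
takes the smaller value $\lambda^{-(1+\theta)/2-\xi\theta}$ when $\omega_k=1$.
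Hence
\begin{equation}\label{eq:ratio}
\lambda^{-5/4}\le m_{k+1}/m_k\le\lambda^{-\xi}/20,\qquad m_k\tau_k\le20^{-k}.
\end{equation}
Collecting terms gives $\cM=\max_\omega\sum_{k=0}^Lw_k(\omega)D_k$, where
\[
w_0=3-\omega_0-\sum_{k<L}\omega_km_k\tau_k,\qquad
w_k=(1+\omega_{k-1})m_{k-1}-(1+\omega_k)m_k\quad(k\ge1),
\]
and the subtracted term is absent for $k=L$. By \eqref{eq:ratio},
\begin{equation}\label{eq:w}
m_k/2\le w_k\le\lambda^2m_k/2,\qquad\textstyle\sum_kw_k\le4 .
\end{equation}
Thus $\cD^\star$ is convex, positively homogeneous, unchanged by adding
constants, and positive on nonconstant variables. It follows that $\cE^\star$
is a regular error with deviation $\cD^\star$ and statistic $\E Z$.

Each $D_k$ is $(1/u_L)$-Lipschitz on $\mathcal L^1$. Therefore $\cD^\star$ and
$\cE^\star$ are $1$-Lipschitz, which makes $\mathcal R^\star$ and
$\mathcal V^\star$ monotone.

Since all $w_k$ are positive, each $D_k$ may be replaced by a variable that
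bounds it from above. By \eqref{eq:cvar}, this takes $O(n)$ variables and
constraints per level. The pair $(\tau_k,m_k)$ depends only on $k$ and
$\sum_{j<k}\omega_j$. The maximum in \eqref{eq:M} is thus a longest path in an
acyclic graph with $O(L^2)$ arcs, whose lengths are linear in the new
variables. Node potentials describe its epigraph with one inequality per arc.
\end{proof}

\begin{Prop}[Tracking Property]\label{prop:track}
Let $f\in\cF_\xi$ and let $N$ be large. With probability at least $0.99$, the
maximizing paths for $\cM(\be)$ and $\cM(-\be)$ give weights that satisfy
\[
\gamma\,b_i^{\theta}\le w_i/\sqrt{u_i}\le\lambda^8\gamma\,b_i^{\theta}
\qquad\text{for all }i=(k,\pm),
\]
with one number $\gamma>0$ for both tails.
\end{Prop}
\begin{proof}
We treat the upper tail and write $\rho_k=\rho_+(u_k)$ and $Q(u)=q(1-u)$.

\emph{Step 1: population spacings.} Since $-Q'(u)=\rho(u)/u$, formula
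\eqref{eq:cvar} gives
\[
\Delta_k(\varepsilon)=\int_0^1\!\!\int_{1/\lambda}^1\rho(u_kvx)\,\frac{dx}x\,dv,
\qquad D_0(\varepsilon)=\int_0^{1/2}\big(\rho_+(u)+\rho_-(u)\big)\,du .
\]
By \eqref{eq:shape}, for large $\lambda$,
\[
\Delta_{k+1}(\varepsilon)\le\lambda^\xi\Delta_k(\varepsilon),\qquad
\frac{\rho_k}{12}\le\Delta_k(\varepsilon)\le\frac{\lambda\rho_k}{16},\qquad
\frac{\rho_0}6\le D_0(\varepsilon)\le\frac{4\rho_0}3 .
\]

\emph{Step 2: sample spacings.} Fix $u\le1/2$ and put
$\Gamma(a)=a+(nu)^{-1}\sum_j(\varepsilon_j-a)_+$. By \eqref{eq:shape},
$Q(uv)-Q(u)\le4\rho(u)v^{-1/4}$ for $v\le1$. So $\Gamma(Q(u))$ has mean
$\cvar_{1-u}(\varepsilon)$ and variance at most $C\rho(u)^2/(nu)$. The
derivative $\Gamma'(Q(u))$ has mean zero and variance at most $1/(nu)$.

Except with probability $C/(nu)$, the minimizers of $\Gamma$ lie in
$[Q(3u/2),Q(u/2)]$, an interval of length at most $3\rho(u)$. Convexity then
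gives $0\le\Gamma(Q(u))-\min\Gamma\le3\rho(u)|\Gamma'(Q(u))|$. Therefore
\[
\Pp\Big(|\cvar_{1-u}(\be)-\cvar_{1-u}(\varepsilon)|>\frac{\rho(u)}\lambda\Big)
\le\frac{C\lambda^2}{nu}.
\]
The sum of these bounds over all levels and both tails is at most
$C\lambda^2/(nu_L)\le0.01$. Note that
$D_0(Z)=D_0(-Z)=\frac12(\cvar_{1/2}(Z)+\cvar_{1/2}(-Z))$ and that
$\rho_{k+1}\le\lambda^{1/4}\rho_k$. Outside the exceptional event, the numbers
$\hat\Delta_k=\Delta_k(\be)$ and $\hat D_0=D_0(\be)$ are thus within a factor
of two of their population values. In particular,
\begin{equation}\label{eq:emp}
\hat\Delta_j\le4\lambda^{\xi(j-k)}\hat\Delta_k\quad(j\ge k),\qquad
\rho_k/24\le\hat\Delta_k\le\lambda\rho_k/8 .
\end{equation}

\emph{Step 3: each choice is a comparison.} Fix a maximizing path and put
$\hat\tau_k=\tau_k\hat D_0$. Keep its first $k$ choices. For either value of
$\omega_k$, the best total of the terms after $k$ in \eqref{eq:M} is
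nonnegative, since all later choices may be zero. By \eqref{eq:ratio} and
\eqref{eq:emp}, this total is at most
\[
\sum_{j>k}2m_j\hat\Delta_j\le\tfrac8{19}\,m_k\hat\Delta_k
<\tfrac12m_k\hat\Delta_k .
\]
The immediate gain from $\omega_k=1$ is $m_k(\hat\Delta_k-\hat\tau_k)$. Hence
\begin{equation}\label{eq:choice}
\hat\tau_k\le\hat\Delta_k/2\ \Longrightarrow\ \omega_k=1,\qquad
\hat\tau_k\ge2\hat\Delta_k\ \Longrightarrow\ \omega_k=0 .
\end{equation}

\emph{Step 4: the thresholds follow the tail.} Put
$\tilde\rho_k=(1-u_k)^p\rho_k\in[\rho_k/3,\rho_k]$. We have
$\tilde\rho_{k+1}\ge\tilde\rho_k/\lambda$ and
$\rho_{k+1}\le\lambda^\xi\rho_k$. We prove by induction that
\begin{equation}\label{eq:follow}
\lambda^{-3}\rho_k\le\hat\tau_k\le\lambda^3\tilde\rho_k .
\end{equation}
Steps 1 and 2 give the case $k=0$.

For the lower inequality, suppose first that $\hat\tau_k\le\rho_k/\lambda$.
Then $\omega_k=1$ by \eqref{eq:emp} and \eqref{eq:choice}, so
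$\hat\tau_{k+1}=\lambda^\xi\hat\tau_k\ge\lambda^{-3}\rho_{k+1}$. Otherwise
$\hat\tau_{k+1}\ge\lambda^{-2}\rho_k\ge\lambda^{-3}\rho_{k+1}$.

For the upper inequality, suppose first that
$\hat\tau_k\ge\lambda\tilde\rho_k$. Then $\omega_k=0$, so
$\hat\tau_{k+1}=\hat\tau_k/\lambda\le\lambda^3\tilde\rho_{k+1}$. Otherwise
$\hat\tau_{k+1}\le\lambda^{1+\xi}\tilde\rho_k\le\lambda^3\tilde\rho_{k+1}$.

Finally,
$m_k/\sqrt{u_k}=\sqrt2\,(\sqrt2\hat D_0)^\theta(\sqrt{u_k}/\hat\tau_k)^\theta$
and $b_k=\sqrt{u_k}/\rho_k$. The claim follows from \eqref{eq:w} and
\eqref{eq:follow}, because $\hat D_0$ is the same for both tails.
\end{proof}

\section{Generalized Regression and the Optimal Price}\label{sec:reg}
This section proves \eqref{eq:main}. The upper bound follows from the tracking
property. For the lower bound, we first turn accuracy into a statement about
subgradients. We then construct a finite family of noise laws on which that
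statement cannot always hold.

\subsection{Tail-Tracking Regression}
\begin{Th}[Upper Bound]\label{th:upper}
Suppose that \eqref{eq:sb} holds and $N$ is large. For every $d$ and every
$\xi\in[0,1/4]$,
\[
\Pi_\xi(\cE^\star)\le(\log N)^{2\xi}\exp\big\{26\sqrt{\log\log N}\big\}.
\]
\end{Th}
\begin{proof}
Let $\bar a$ be the unit vector proportional to $(b_i^\theta)$. By
Proposition~\ref{prop:track}, condition \eqref{eq:active} holds with
$\Lambda=\lambda^8$. There are $2L+2\le\log N=e^T$ indices. For $v=b/|b|$ we
have $\sum v_i^{1+\theta}\ge1$, and H\"older's inequality gives
$\sum v_i^{2\theta}\le e^{(1-\theta)T}$. Thus
\[
\ip{\bar a}{b}/|b|\ge e^{-(1-\theta)T/2}=e^{-\xi T}\lambda^{-3}.
\]
By \eqref{eq:par}, the left side of \eqref{eq:angle} is at least
$\lambda^9\ge C_1\Lambda$. Proposition~\ref{prop:acc} and \eqref{eq:grid} give
\[
\rad(\cE^\star,f)\le3Nu_L\,r_N(f)\le3e^{2\xi T}\lambda^{25}r_N(f).
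\]
Apply Theorem~\ref{th:oracle} and absorb the constants into one more factor of
$\lambda$.
\end{proof}

\subsection{From Accuracy to Subgradients}
From now on, $\bX$ is standard Gaussian. A \emph{rank score} is a bounded
nondecreasing function $\phi$ on $(0,1)$ with $\int\phi=0$ and $\|\phi\|_2=1$.
Its efficacy, in the sense of the theory of rank tests \citep{HS}, is
\[
\eff(\phi,f)=\int_0^1\phi(u)\,s(q(u))\,du=-\int_0^1\phi J',\qquad s=-f'/f .
\]

\begin{Prop}[An Accurate Error Has an Efficient Subgradient]\label{prop:red}
Let $N$ be large. Let $\cE$ be admissible, with $\cD(z)>0$ whenever $z$ has
standard deviation at least $1/10$. Let $f\le1$ be a positive, absolutely
continuous density with $\E\varepsilon^4\le10^4$, whose score $s$ has total
variation at most $M=N^{1/100}$. Suppose that $0<r\le N^{-1/3}$ and that, with
probability at least $0.9$, some fitted slope vector is within $r$ of $\bc^*$.

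Then there are $z\in\R^n$ and a nonzero $g\in\partial\cD(z)$ such that
$\phi=q_g/\|q_g\|_2$ is a rank score and
\begin{equation}\label{eq:red}
\|q_z-q\|_2\le N^{-1/7},\qquad\eff(\phi,f)\ge\frac1{20r\sqrt N}-N^{-1/50}.
\end{equation}
Moreover,
\begin{equation}\label{eq:pref}
\cD(z')\le\cD(z)\quad\Longrightarrow\quad\int\phi\,(q_{z'}-q_z)\le0 .
\end{equation}
If $d=1$, the entries of $z$ can be taken distinct.
\end{Prop}
\begin{proof}
\emph{Step 1: reduction to one coordinate.} Take $\bc^*=0$, and let $\hat\bc$
be the minimizer of least norm. Its law is rotation invariant, so
$\E[\hat c_1^2;\,|\hat\bc|\le r]\le r^2/d$. For $t=10r/\sqrt d$, the event
$\{|\hat\bc|\le r,\ \hat c_1<t\}$ has probability at least $0.89$.

Let $\mX_1$ be the first column of $\mX$, and let $\mX_-$ consist of the other
columns. Define
\[
\tilde\cD(x)=\min_{|h|\le r}\cD(x-\mX_-h),\qquad Z=\be-t\mX_1 .
\]
The function $\tilde\cD$ is finite and convex. Let $g$ be its subgradient of
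least norm at $Z$. Let $z=Z-\mX_-h$, where $h$ is the least-norm minimizer in
the definition of $\tilde\cD(Z)$. Then $g\in\partial\cD(z)$, because
\[
\cD(z+x)\ge\tilde\cD(Z+x)\ge\cD(z)+\ip gx .
\]
On the event above, $\tilde\cD(Z+(t-\hat c_1)\mX_1)\le\tilde\cD(Z)$. Hence
\begin{equation}\label{eq:sign}
\Pp\big(\ip g{\mX_1}>0\big)\le0.11 .
\end{equation}

\emph{Step 2: conditioning.} Given $(Z,\mX_-)$, the vector $g$ is fixed and
the entries of $\mX_1$ are independent. The $j$th entry has density
proportional to $e^{-x^2/2}f(Z_j+tx)$. Integration by parts shows that its
mean is $-t\bar s_j$, where $\bar s_j=\E[s(\varepsilon_j)\mid Z_j]$.

The score has mean zero, so $|s|\le M$ and
$|\log f(Z_j+tx)-\log f(Z_j)|\le tM|x|$. Since $tM=o(1)$, each centered entry
can be coupled with a standard normal variable with mean squared difference
$o(1)$, uniformly in $Z_j$. Take these couplings independent. The differences
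are then independent and centered. For $g\ne0$, it follows that
$\ip g{\mX_1+t\bar s}/|g|$ is within $o(1)$ of a standard normal variable in
conditional mean square.

On the event $\{g\ne0,\ t\ip g{\bar s}\le|g|/2\}$, the conditional probability
of $\ip g{\mX_1}>0$ is therefore at least $1/4$. By \eqref{eq:sign}, with
probability at least $0.56$,
\begin{equation}\label{eq:corr}
g=0\qquad\text{or}\qquad
\frac{\ip g{\bar s}}{|g|\sqrt n}\ge\frac1{2t\sqrt n}=\frac1{20r\sqrt N}.
\end{equation}

\emph{Step 3: passage to quantiles.} With probability $1-o(1)$, the operator
norm of $\mX$ is at most $3\sqrt n$, and then $|z-\be|\le33r\sqrt n$. If $F$
is the noise distribution function, then
\[
\E\|q_{\be}-q\|_1\le n^{-1/2}\int\sqrt{F(1-F)}\le Cn^{-1/2},\qquad
\E\|q_{\be}-q\|_4^4\le C .
\]
Interpolation gives $\|q_{\be}-q\|_2=O_{\Pp}(n^{-1/6})$. So the first
inequality of \eqref{eq:red} holds with probability $1-o(1)$. A density
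bounded by one has variance at least $1/12$. On this event, therefore,
$\cD(z)>0=\min\cD$ and $g\ne0$.

Let $\zeta=N^{-1/10}$, and let $v(x)$ be the variation of $s$ on
$[x-\zeta,x+\zeta]$. Then
\[
|s(x')-s(x)|\le v(x)+M|x'-x|/\zeta,\qquad\E\,v(\varepsilon)^2\le2M^2\zeta .
\]
Apply this to the pairs $(Z_j,\varepsilon_j)$, $(z_j,\varepsilon_j)$ and
$(q_z(u),q(u))$. By the definition of $\bar s_j$, we also have
$\E(\bar s_j-s(\varepsilon_j))^2\le\E(s(Z_j)-s(\varepsilon_j))^2$. Since
$M\sqrt\zeta+MN^{-1/7}/\zeta=o(N^{-1/50})$, with probability $1-o(1)$,
\begin{equation}\label{eq:approx}
|\bar s-s(z)|/\sqrt n+\|s\circ q_z-s\circ q\|_2\le N^{-1/50}.
\end{equation}
Fix an outcome in all of these events. If $d=1$, then $z=Z$, whose entries are
almost surely distinct.

Translation invariance of $\cD$ gives $\sum_jg_j=0$. Permutation invariance
gives $(g_j-g_l)(z_j-z_l)\ge0$, so one permutation sorts both $g$ and $z$.
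Thus $\ip g{s(z)}/(|g|\sqrt n)=\int\phi\,(s\circ q_z)$, and \eqref{eq:red}
follows from \eqref{eq:corr} and \eqref{eq:approx}. To obtain \eqref{eq:pref},
arrange $z'$ in the same order and apply the subgradient inequality.
\end{proof}

For symmetric noise it is convenient to use the variable $t\ge0$ defined by
$u=e^{-t}/2$. Given a rank score, put
\[
\Phi(u)=\int_u^1\phi,\qquad W(t)=\Phi(u)+\Phi(1-u),\qquad a(t)=W(t)e^{t/2}.
\]
The function $\Phi$ is concave and vanishes at $0$ and $1$. Concavity,
Cauchy--Schwarz and Hardy's inequality give, for $x\ge0$,
\begin{equation}\label{eq:W}
e^{-x}W(t)\le W(t+x)\le W(t)\le2e^{-t/2},\qquad\int_0^\infty a(t)^2\,dt\le4 .
\end{equation}
In particular, $\sum a(t)^2\le7$ over any set of points spaced at least one
apart. For the symmetric laws used below, integration by parts gives
\begin{equation}\label{eq:parts}
\int\phi\,q=\int_0^\infty W(t)\rho(t)\,dt,\qquad
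\eff(\phi,f)=\int\Phi\,d(-J'),
\end{equation}
where $\rho=u/J(u)$ is now written as a function of $t$.

\subsection{A Menu of Noise Laws}
We build the tail of the noise in blocks. In each block, the density either
stays nearly flat or drops by a fixed factor. A drop lengthens the tail and so
increases $\int\phi q$. We charge for it by shrinking the whole distribution
slightly. The charges are set so that every rank score is inefficient at the
law for which $\int\phi q$ is largest.

Fix $\delta=1/500$, assume $0\le\xi\le\delta/2$, and set
\[
y=\frac{\max(\sqrt T,\xi T)}{120},\quad\eta=1+\frac{\xi y}4,\quad
m=\Big\lceil\frac{6y}\eta\Big\rceil,\quad
H=\big\lceil e^{2(m-2)y}\big\rceil,\quad t_k=4yk .
\]
For large $N$ we have $\eta\le y$ and
$\log t_{10H}\le2my\le14y^2/\eta\le T/2$. Thus
\begin{equation}\label{eq:depth}
t_{10H}\le\sqrt{\log N}.
\end{equation}

\paragraph{Paths.}
For $\omega=(\omega_0,\dots,\omega_{10H-1})\in\{0,1\}^{10H}$, define
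\[
j_0=0,\qquad j_{k+1}=j_k+2-3\omega_k,\qquad
\sigma=\min\{k:\ j_k>0\text{ or }k=H\}.
\]
Call $\omega$ \emph{feasible} if $\omega_k=1$ for all $k\ge\sigma$. The value
$\omega_k=1$ represents a drop. Drops are optional before $\sigma$ and
compulsory from $\sigma$ on.

\paragraph{Shapes.}
Put $\beta_0=1$, $\beta_{k+1}=\beta_ke^{-3y\omega_k/p}$ for $k<10H$, and
$\beta_{10H+1}=0$. Define a symmetric law, with quantile function
$\tilde q_\omega$, by
\begin{equation}\label{eq:law}
J(u)=J(1-u)=\tfrac12\psi(t)^p,\qquad
\psi(t)=\sum_{k=0}^{10H}(\beta_k-\beta_{k+1})\min(1,e^{t_k-t}).
\end{equation}
As a function of $u\in(0,1/2]$, $\psi$ is concave and nondecreasing. Hence
this law belongs to $\cF_\xi$. The sum telescopes, so $\psi$ on $[0,t_k]$
depends only on $\omega_0,\dots,\omega_{k-1}$. Also $e^{-t}\le\psi\le1$, and
therefore
\begin{equation}\label{eq:crude}
e^{-t}\le\rho(t)=e^{-t}\psi(t)^{-p}\le e^{\xi t}.
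\end{equation}

The numbers $\beta_ke^{t_k}$, $k\le10H$, grow by a factor of at least $e^y$ at
each step. For $k<10H$ and $0\le x\le4y$, the value $\psi(t_k+x)$ thus lies
between one and three times $\max(\beta_{k+1},\beta_ke^{-x})$. With
$\varrho_k=e^{-t_k}\beta_k^{-p}$, this gives
\begin{equation}\label{eq:block}
\tfrac14\min(e^{3y\omega_k-x},e^{\xi x})\le\frac{\rho(t_k+x)}{\varrho_k}
\le\min(e^{3y\omega_k-x},e^{\xi x}).
\end{equation}
Let $G=\int_0^{4y}\min(e^{3y-x},e^{\xi x})\,dx$. Then
\begin{equation}\label{eq:G}
y\le G\le e^{y/2},\qquad
\int_0^{\delta y}e^{\xi x}\,dx\le\delta e^{-\xi y}G,\qquad
\int_{t_{k+1}}^{t_{10H}}\rho\le\varrho_k .
\end{equation}
The middle bound uses $G\ge\int_y^{2y}e^{\xi x}dx$. The last bound uses
$\varrho_{l+1}\le e^{-y}\varrho_l$, which bounds the integral by
$2Ge^{-y}\varrho_k$.

\paragraph{Charges.}
For integer $j$, let
\[
\Omega(j)=\begin{cases}e^{-3y-\eta j},&j\ge-m,\\
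\Omega(-m)\,e^{-(j+m)y},&j<-m.\end{cases}
\]
The function $\Omega$ decreases, while $\Omega(j)e^{jy}$ is nondecreasing and
is constant for $j\le-m$. Hence
\begin{equation}\label{eq:Om}
e^{(3-m)y}\le\Omega(j)e^{jy}\le e^{-3y}\qquad(j\le0).
\end{equation}
For $k<\sigma$, put $\pi_k=Ge^{-t_k}\Omega(j_k)$, and let
$P(\omega)=\sum_{k<\sigma}\omega_k\pi_k$. Since $-k\le j_k\le0$ for these $k$,
\begin{equation}\label{eq:pi}
e^{-t_H}\le\pi_k\le e^{-2y-3yk},\qquad P(\omega)=o(1).
\end{equation}
Let $f_\omega\in\cF_\xi$ be the density with quantile function
$q_\omega=e^{-P(\omega)}\tilde q_\omega$.

Put $B_k=\beta_k^pe^{t_k/2}=e^{yj_k}$ for $0\le k\le10H$. The integrand of
$I_N$ for the law \eqref{eq:law} is $\psi^{2p}e^t$ in the variable $t$, and
$\psi(t_k+x)\ge\beta_ke^{-x}$. Integrating over the intervals $[t_k,t_k+1]$,
which is allowed by \eqref{eq:depth}, we get
\begin{equation}\label{eq:info}
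I_N(f_\omega)\ge c|B|^2\ge c .
\end{equation}

\begin{Prop}[A Rank Score Is Inefficient at Its Preferred Law]\label{prop:menu}
Let $N$ be large. Suppose that a rank score $\phi$ and a feasible path
$\omega$ satisfy
\begin{equation}\label{eq:best}
\int\phi\,(q_{\omega'}-q_\omega)\le e^{-5t_H}
\qquad\text{for every feasible }\omega'.
\end{equation}
Then $\eff(\phi,f_\omega)\le Ce^{-\delta y/4}\sqrt{I_N(f_\omega)}$.
\end{Prop}
\begin{proof}
Put $A_k=a(t_k)$, so that $|A|^2\le7$. Let
$\mathcal K=\{k:\omega_k=1\}\cup\{10H\}$. The function $J$ in \eqref{eq:law}
is convex in $u$ between its knots, which are indexed by $\mathcal K$. At the
$k$th knot of either tail, $-J'$ increases by
\[
p\,\psi(t_k)^\xi(\beta_k-\beta_{k+1})e^{t_k}\le2\beta_k^pe^{t_k}.
\]
For $k=0$ the two knots coincide and their jumps add. Rescaling multiplies the
efficacy by $e^{P(\omega)}\le2$. So \eqref{eq:parts} gives
$\eff(\phi,f_\omega)\le4\sum_{k\in\mathcal K}A_kB_k$. By \eqref{eq:info}, it
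suffices to show that
\begin{equation}\label{eq:goal}
\sum_{k\in\mathcal K}A_kB_k\le Ce^{-\delta y/4}|B| .
\end{equation}

\emph{Step 1: two reductions.} If $k\ge1$ and $\omega_{k-1}=1$, then
$B_k=e^{-y}B_{k-1}$. By Cauchy--Schwarz, these indices contribute at most
$Ce^{-y}|B|$. Call the other elements of $\mathcal K$ \emph{peaks}. Every peak
satisfies $k\le\sigma\le H$.

Let $V=\int_0^{t_{10H}}W\rho$, where $\rho$ belongs to the unscaled law
\eqref{eq:law}. By \eqref{eq:W} and \eqref{eq:crude},
\begin{equation}\label{eq:V}
W(0)/3\le V\le C .
\end{equation}
If $V<e^{-2t_H}$, then $\sum_{k\le H}A_k^2\le CV^2e^{t_H}\le Ce^{-2y}$, and
\eqref{eq:goal} follows. Assume from now on that $V\ge e^{-2t_H}$.

\emph{Step 2: what the choices reveal.} Fix $k<\sigma$. Let $\omega'$ agree
with $\omega$ before $k$, differ from it at $k$, and contain no optional drops
after $k$. Primes will denote quantities for $\omega'$. By \eqref{eq:W} and
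\eqref{eq:crude}, $\int_{t_{10H}}^\infty W\rho\le Ce^{-4t_H}$. Thus
\eqref{eq:parts}, \eqref{eq:pi} and \eqref{eq:best} yield
\begin{equation}\label{eq:ic}
V'-V\le V\big(e^{P'-P}-1\big)+o(V\pi_k).
\end{equation}
Define
\[
\alpha_k=\frac{W(t_k)}{V\beta_k^p}=\frac{A_k}{VB_k},\qquad
\alpha_k^+=\frac{W(t_k+\delta y)}{V\beta_k^p}\le\alpha_k .
\]

Suppose that $\omega_k=0$. Then $P'-P\le\pi_k$, so $V'-V\le2V\pi_k$ by
\eqref{eq:ic}. We have $\rho'=\rho$ before $t_k$, and $\rho'\ge\rho$ on
$[t_k,t_{k+1}]$. Since $W$ is nonincreasing, \eqref{eq:block} and
\eqref{eq:G} give
\[
V'-V\ge W(t_{k+1})\varrho_k(G/4-2)\ge W(t_{k+1})\varrho_kG/8 .
\]
As $\beta_{k+1}=\beta_k$, we conclude that
\begin{equation}\label{eq:decline}
\omega_k=0\quad\Longrightarrow\quad\alpha_{k+1}\le16\,\Omega(j_k).
\end{equation}

Suppose that $\omega_k=1$. Then $P'-P\le-\pi_k$, so $V-V'\ge V\pi_k/2$. On the
other hand, \eqref{eq:block} and \eqref{eq:G} give
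\[
V-V'\le\int_{t_k}^{t_{10H}}W\rho
\le\varrho_kG\big[\delta e^{-\xi y}W(t_k)+2W(t_k+\delta y)\big].
\]
Therefore
\begin{equation}\label{eq:accept}
\omega_k=1\quad\Longrightarrow\quad
\tfrac12\Omega(j_k)\le\delta e^{-\xi y}\alpha_k+2\alpha_k^+\le3\alpha_k .
\end{equation}

\emph{Step 3: the peaks.} Every peak falls into one of four cases.

(a) $j_k\le1-m$. The corresponding entries of $B$ have norm at most
$\sqrt{H+1}\,e^{(1-m)y}\le2e^{-y}$. Since $|B|\ge1$, they contribute at most
$Ce^{-y}|B|$.

(b) $0<k<\sigma$ and $j_k\ge2-m$. Here $\omega_{k-1}=0$ and $\omega_k=1$. By
\eqref{eq:decline},
\[
\alpha_k\le16\,\Omega(j_k-2)=16e^{2\eta}\Omega(j_k)
\le120\,e^{\xi y/2}\Omega(j_k).
\]
Since $120\delta<1/4$, inequality \eqref{eq:accept} gives
$\alpha_k^+\ge\Omega(j_k)/8\ge e^{-\xi y/2}\alpha_k/960$. Hence
\[
A_k\le960\,e^{(\xi-\delta)y/2}a(t_k+\delta y)
\le960\,e^{-\delta y/4}a(t_k+\delta y).
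\]
As $\sum_ka(t_k+\delta y)^2\le7$, these peaks contribute at most
$Ce^{-\delta y/4}|B|$.

(c) $k=\sigma$. Here $\omega_{\sigma-1}=0$. By \eqref{eq:decline},
\eqref{eq:Om} and \eqref{eq:V},
\[
A_\sigma\le16V\,\Omega(j_{\sigma-1})\,e^{(j_{\sigma-1}+2)y}\le Ce^{-y}.
\]
The contribution is at most $Ce^{-y}|B|$.

(d) $k=0$. The contribution is $W(0)\le3V$. If $j_\sigma>0$, then
$|B|\ge e^y$, and \eqref{eq:V} gives $V\le Ce^{-y}|B|$. Otherwise $\sigma=H$
and $j_H\le0$, so there are at least $2H/3$ optional drops. By
\eqref{eq:accept} and \eqref{eq:Om}, each such drop $l$ satisfies
$A_l\ge Ve^{(3-m)y}/6$. Then $7\ge|A|^2\ge cV^2e^{2y}$, and again
$V\le Ce^{-y}|B|$.

These bounds prove \eqref{eq:goal}.
\end{proof}

\subsection{The Lower Bound for All Errors}
\begin{Th}[Lower Bound]\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\bX$ be
standard Gaussian and let $N$ be large. For every $d$, every $\xi\in[0,1/4]$
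and every admissible error $\cE$ on $\R^n$,
\[
\Pi_\xi(\cE)\ge(\log N)^{c\xi}\exp\big\{c\sqrt{\log\log N}\big\}.
\]
The bound holds for symmetric noise alone, and even if the fitted slope vector
nearest to $\bc^*$ is always selected.
\end{Th}
\begin{proof}
The classes are nested and $\min(\xi,\delta/2)\ge\xi/250$. We may therefore
assume that $\xi\le\delta/2$. Replacing $\cE(z)$ by $\cE(Kz)$ amounts to
rescaling the noise and does not change the price. Since the zero set of $\cE$
is bounded, a large $K$ ensures the positivity assumption of
Proposition~\ref{prop:red}.

Every $f_\omega$ satisfies the assumptions of that proposition. Its maximum is
$e^{P(\omega)}/2\le1$. By \eqref{eq:crude}, $|\varepsilon|$ is stochastically
dominated by $8e^{E/8}$, with $E$ standard exponential. Hence
$\E\varepsilon^4\le2\cdot8^4$. The total variation of its score is at most
$Ce^{t_{10H}}$, which is below $N^{1/100}$ by \eqref{eq:depth}.

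Put $r_\omega=e^{\delta y/5}r_N(f_\omega)$. By \eqref{eq:info} and
$e^y\le\log N$, we have $r_\omega\le N^{-1/3}$. Suppose that, for every
feasible $\omega$, some fitted slope vector is within $r_\omega$ of $\bc^*$
with probability at least $0.9$ under $f_\omega$.
Proposition~\ref{prop:red} then provides a pair $(z_\omega,\phi_\omega)$ for
each path.

Choose $\omega$ to maximize $\cD(z_\omega)$. By \eqref{eq:red} and
\eqref{eq:pref}, every feasible $\omega'$ satisfies
\[
\int\phi_\omega\,(q_{\omega'}-q_\omega)\le2N^{-1/7}\le e^{-5t_H}.
\]
Proposition~\ref{prop:menu} and \eqref{eq:red} now give
\[
\tfrac1{20}e^{-\delta y/5}\sqrt{I_N(f_\omega)}-N^{-1/50}
\le Ce^{-\delta y/4}\sqrt{I_N(f_\omega)} .
\]
By \eqref{eq:info}, this is false for large $N$. So some $f_\omega$ requires a
radius of at least $r_\omega$. Theorem~\ref{th:oracle} yields
$\Pi_\xi(\cE)\ge ce^{\delta y/5}$, and $y\ge(\sqrt T+\xi T)/240$.
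\end{proof}

\begin{rem}[The Hard Laws Can Be Identified]
The loss in Theorem~\ref{th:lower} comes from using one convex error. It does
not come from a lack of information about which $f_\omega$ is present. By
\eqref{eq:block}, applied at the end of the first block where two paths
differ, their quantile functions are at least $e^{-Ct_H}=N^{-o(1)}$ apart in
$L^2$. As in Step~3 of Proposition~\ref{prop:red}, OLS residuals from half of
the sample estimate $q_\omega$ within $N^{-1/7}$ with probability $1-o(1)$.
They therefore identify $\omega$. The oracle mixture, applied to the other
half, then has a bounded price on this family.
\end{rem}

\section{Case Studies}\label{sec:cases}
This section applies Proposition~\ref{prop:red} to two standard families. The
first consists of the fixed nonnegative mixtures of CVaR deviations. It
includes quantile regression, composite quantile regression, and rank
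regression with any prescribed monotone score. The second consists of the
superexpectation errors $\cE_x$ of \citet{MU}, with deviations
$\cD_x(Z)=\E(Z-\E Z-x)_+-x_-$.

\begin{Prop}[Prices of Standard Errors]\label{prop:cases}
Let $\bX$ be standard Gaussian and let $N$ be large.
\begin{itemize}
\item[(i)] If $d=1$ and the deviation of an admissible $\cE$ is a fixed
mixture of CVaR deviations, possibly depending on $n$, then
$\Pi_0(\cE)\ge c\sqrt{\log n}$.
\item[(ii)] For every $d$ and every $x\in\R$, we have
$\Pi_0(\cE_x)\ge cN^{1/400}$.
\end{itemize}
\end{Prop}
\begin{proof}
For $1\le\tau\le\frac1{200}\log N$, let $f_\tau$ be the symmetric log-concave
density with $J=\frac12\min(1,e^{\tau-t})$. It satisfies the assumptions of
Proposition~\ref{prop:red}, and $I_N(f_\tau)\ge e^\tau/2$. By
\eqref{eq:parts}, $\eff(\phi,f_\tau)=a(\tau)e^{\tau/2}$. After rescaling the
error as before, \eqref{eq:red} and Theorem~\ref{th:oracle} show that any
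attained radius $r\le N^{-1/3}$ satisfies
\begin{equation}\label{eq:case}
\frac r{\rad^*(f_\tau)}\ge\frac c{a(\tau)+N^{-1/50}} .
\end{equation}
Larger radii give a ratio of at least $cN^{1/6}$.

\underline{\emph{Proof of (i).}} The deviation is a fixed linear combination
of order statistics. The rank score $\phi$ is thus the same at every vector
with distinct entries. By \eqref{eq:W}, some $\tau$ in the allowed range has
$a(\tau)^2\le C/\log n$. Apply \eqref{eq:case}.

\underline{\emph{Proof of (ii).}} Rescale so that $|x|\le1/100$ and the
positivity assumption holds. Every subgradient of $\cD_x$ has entries in
$[-1/n,1/n]$. Since $f_\tau\le1$, we have $\E|\varepsilon|\ge1/4$. At the
vector $z$ in \eqref{eq:red}, therefore,
\[
\ip gz\ge\cD_x(z)\ge\cD_0(z)-|x|\ge1/10 .
\]
As $|z|\le C\sqrt n$, it follows that $|g|\ge c/\sqrt n$ and
$\|\phi\|_\infty\le C$. Hence $a(\tau)\le Ce^{-\tau/2}$. Take the largest
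allowed $\tau$ in \eqref{eq:case}.
\end{proof}

\section{Conclusions}\label{sec:concl}
A maximum over quantile errors lets a regression choose its confidence level.
A suitable maximum over CVaR mixtures lets it choose a whole weight profile.
One coherent LP then attains the oracle accuracy for every log-concave noise
law within a factor $\exp\{O(\sqrt{\log\log(n/d)})\}$. No admissible error
improves the order of this exponent. Allowing polynomial tails of any fixed
index brings back a power of $\log(n/d)$.

The results concern slopes under noise independent of the regressors, which is
also the setting of \citet[Theorem~4.3]{MU}. The lower bound is proved for
Gaussian designs. The constants in the two exponents of \eqref{eq:main} do not
match, and the proofs require very large $n/d$. The theorems thus determine an
order of growth, and they make no claim that the tail-tracking error improves
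on fixed mixtures at practical sample sizes.

\end{document}
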